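# Distributionally Robust Control with Confidence Sets: The Limits of Exact Semidefinite Reformulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— For convex control problems, duality turns a distributionally robust Bellman equation with confidence sets into a semi-infinite program. We determine when it can be improved to a finite semidefinite program. Fix any ambiguity set with compact support and semialgebraic confidence sets. We prove that, for affine dynamics, the Bellman recursion always preserves semidefinite representability if and only if one finite set of scenarios carries a worst-case distribution for every convex cost. The necessity of this condition extends to bounded semialgebraic moment constraints. For convex confidence sets that satisfy the strict nesting condition, it holds exactly when the possible means of the disturbance form a polytope. Without nesting, this test fails. Linear-quadratic problems also meet the obstruction. For twelve or more concentric balls with strictly increasing positive confidence levels, in dimension at least 204, one stage always has an exact semidefinite formulation, while two stages may have none of any size.**

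## I. Introduction

A controller must often be designed from partial knowledge of the disturbance distribution. One convenient description of such knowledge is a list of confidence sets, each with an interval for its probability. Wiesemann, Kuhn and Sim [1] introduced a *nesting condition* on these sets and obtained finite conic programs for large classes of single-stage problems. Yang [2] brought the model to continuous-state stochastic control, gave conditions for convexity of the value function, and expressed each Bellman step through a semi-infinite program. It is natural to ask whether the infinitely many constraints can be removed when the costs and confidence sets are themselves conic.

Finite semidefinite formulations are available in related settings, including linear-quadratic control with Wasserstein ambiguity [3] and robust SOS-convex programs with polytopic uncertainty [4]. Hardness results for robust optimization [5] concern efficient formulations and leave large ones possible. Scheiderer [6] found the first convex semialgebraic sets with no semidefinite representation at all. Later examples include sets of separable states [7] and copositive cones [8], [9]. These yield particular robust constraints, such as nonnegativity of a polynomial with variable coefficients, that have no semidefinite form. They do not settle the control question, in which the ambiguity set is prescribed and the cost is jointly convex in the state, control and disturbance.

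We make three contributions.

1. We classify all compactly supported ambiguity sets with semialgebraic confidence sets. Those that preserve semidefinite representability are exactly those that reduce, on convex costs, to finitely many fixed scenarios (Theorem 1). Thus, whenever scenario enumeration fails, every other general semidefinite reformulation fails too.
2. For strictly nested convex sets, we show that linear costs alone decide the question: the set of possible means must be a polytope (Theorem 2).
3. We construct linear-quadratic counterexamples, with two stages for concentric balls and with 144 stages for a single planar disk (Theorems 3 and 4).

To our knowledge, these results are new. The nonrepresentable set to which we reduce is Scheiderer's. Our lower bounds concern exact formulations and use no complexity assumptions.

Section II gives the model and the cited tools. Section III proves the classification, and Section IV specializes it to nested sets. Section V treats linear-quadratic control.

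Throughout, $\mathcal P(X)$ is the set of Borel probability measures on $X$, $|\cdot|$ is the Euclidean norm, and $g\vee h:=\max\{g,h\}$. The convex conjugate of $h$ is $h^*$. A function given on a subset is extended by $+\infty$.

## II. Problem Setup

### A. Ambiguity Sets and the Bellman Equation

The system is $x_{t+1}=f(x_t,u_t,w_t)$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb U$ and $w_t\in\mathbb R^l$. At every stage, an adversary selects the distribution of $w_t$ from

$$\mathbb D:=\Big\{\mu\in\mathcal P(\Xi)\ \Big|\ \int\phi\,d\mu\in P\Big\}.\tag{1}$$

**Assumption 1.** *The set $\Xi\subset\mathbb R^l$ is compact and semialgebraic, $\phi:\Xi\to\mathbb R^N$ is bounded and semialgebraic, $P$ is a polyhedron, and $\mathbb D\neq\emptyset$.*

**Example 1** (Confidence Sets)**.** *If $\phi_i$ is the indicator of a semialgebraic set $\mathcal C^i\subseteq\Xi$ and $P$ is a box, then (1) is the ambiguity set of [2]:*

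$$\mathbb D=\{\mu\in\mathcal P(\Xi)\mid \mu(\mathcal C^i)\in[\underline p^i,\overline p^i],\ i=1,\dots,N\}.\tag{2}$$

*Sets described by linear, second-order cone or semidefinite constraints are semialgebraic.*

Let $\overline{\mathbb D}$ be the weak closure of $\mathbb D$. For continuous $g$, put

$$\mathcal W(g):=\sup_{\mu\in\mathbb D}\int g\,d\mu=\max_{\mu\in\overline{\mathbb D}}\int g\,d\mu .$$

A maximizer on the right is a *worst-case distribution* for $g$. The functional $\mathcal W$ is monotone and 1-Lipschitz for the supremum norm on $\Xi$. The value functions are given by $v_T=q$ and

$$v_t(x)=\min_{u\in\mathbb U}J_t(x,u),\qquad J_t(x,u):=r(x,u)+\mathcal W\big(v_{t+1}(f(x,u,\cdot))\big).\tag{3}$$

The integral of $(\phi,g)$ lies in the convex hull of its range. By Carathéodory's theorem, it is matched by a distribution with at most $k:=N+2$ atoms. Hence

$$\mathcal W(g)=\max_{(p,w)\in Z}\sum_{i=1}^k p_i\,g(w_i),\tag{4}$$

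where $Z$ is the closure of the set of weights and atoms with $\sum_ip_i\delta_{w_i}\in\mathbb D$. The set $Z$ is compact, semialgebraic and independent of $g$.

### B. Semidefinite Representability

A set is *semidefinite representable* (SDr) if it is a projection of the solution set of a linear matrix inequality. Any finite size and any real coefficients are allowed. A function is SDr if its epigraph is.

**Definition 1.** *Problem (3) is an* SDr problem *if $f$ is affine, $\mathbb U$ is nonempty, compact and SDr, and $r,q$ are real-valued, bounded below and SDr. The set $\mathbb D$* preserves representability *if all value functions of all SDr problems are SDr.*

SDr problems satisfy the measurable selection and convexity assumptions of [2]. We use the following known facts.

**(F1)** SDr sets are closed under affine images and preimages, finite products and intersections, and polarity [6]. Consequently, SDr functions are closed under affine substitution, nonnegative combinations, finite maxima and conjugation. In particular, if $g$ is SDr and $g(0)$ is finite, then $\partial g(0)=\{y\mid g^*(y)\le-g(0)\}$ is SDr.

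**(F2)** Every closed convex semialgebraic subset of $\mathbb R^2$ is SDr [10, Theorem 0.1].

**(F3)** Let $p$ be a nonnegative polynomial that is not a sum of squares. Let $\mathbf m$ be the vector of nonconstant monomials that divide a monomial of $p$. For every semialgebraic $S$ with nonempty interior, the closed convex hull of $\mathbf m(S)$ is not SDr. This is due to Scheiderer [6, Section 4]; see also [7].

**(F4)** A semialgebraic function on $\mathbb R^d$ is analytic on a dense open semialgebraic set. A semialgebraic set has finitely many connected components [11].

We apply (F3) to the Choi–Lam polynomial $t_1^2+t_2^2+t_1^2t_2^2+t_3^4-4t_1t_2t_3$, which is nonnegative and not a sum of squares [12]. Here $\mathbf m$ has 15 entries: the eight nonconstant monomials $t_1^it_2^j$ with $i,j\le2$, the four powers $t_3,\dots,t_3^4$, and $t_1t_3,\ t_2t_3,\ t_1t_2t_3$.

Each of the twelve entries of degree at least two is a product of two entries of lower degree. Therefore $V:=\mathbf m(\mathbb R^3)\subset\mathbb R^{15}$ is the common zero set of twelve polynomials $Q_1,\dots,Q_{12}$, each of the form $z_\alpha-z_\beta z_\gamma$ with $\alpha\notin\{\beta,\gamma\}$. Fact (F3) now gives the following.

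**Lemma 1.** *If $X\subset V$ is compact, semialgebraic and contains all points of $V$ near the origin, then $\operatorname{conv}X$ is not SDr.*

## III. Representability and Finite Scenario Sets

**Definition 2.** *A finite set $\mathcal S\subset\mathbb R^l$ is a* finite scenario set *for $\mathbb D$ if every convex $g:\mathbb R^l\to\mathbb R$ has a worst-case distribution concentrated on $\mathcal S$.*

We first construct piecewise affine costs for which each piece carries exactly one atom of the worst-case distribution. We then show that representability is lost if any such atom moves when the cost is perturbed.

### A. Isolating the Atoms

Identify the affine function $a(w)=y^\top w+c$ with $(y,c)$. For a tuple $\mathbf a=(a_1,\dots,a_d)$, let

$$\Phi(\mathbf a):=\mathcal W(a_1\vee\dots\vee a_d),\qquad b_j:=\max_{i\ne j}a_i,$$

with $b_1=-\infty$ if $d=1$. For each $d$, (4) shows that $\Phi$ is convex and semialgebraic.

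Call $\mathbf a$ *irredundant* if $d=1$ or if deleting any entry strictly lowers $\Phi$. Every tuple has an irredundant subtuple with the same value. An irredundant tuple has $d\le k$, because it suffices to keep one active piece at each atom of a maximizer in (4). This bound parallels the bound on support constraints in scenario optimization [13].

By (F4), we can fix an open semialgebraic set $U_d$ of irredundant $d$-tuples, dense among all such tuples, on which $\Phi$ is analytic. On $U_d$, define

$$\pi_j:=\frac{\partial\Phi}{\partial c_j},\qquad \omega_j:=\frac{\nabla_{y_j}\Phi}{\pi_j}.$$

Here $\pi_j>0$, since $\Phi$ is convex in $c_j$ and is strictly smaller when $c_j$ is very negative.

Call an irredundant tuple *saturated* if each $a_j$ has a neighborhood in which every nonempty compact family $\mathcal A$ of affine functions satisfies

$$\mathcal W\Big(b_j\vee\max_{a\in\mathcal A}a\Big)=\max_{a\in\mathcal A}\mathcal W(b_j\vee a).\tag{5}$$

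**Lemma 2.** *Let Assumption 1 hold, let $g:\mathbb R^l\to\mathbb R$ be convex, and let $\eta>0$. For some $d\le k$, there is a nonempty open set $O\subseteq U_d$ of saturated tuples satisfying*

$$\max_ja_j<g+\eta\ \text{ on }\Xi,\qquad \Phi(\mathbf a)>\mathcal W(g)-\eta.\tag{6}$$

*For $\mathbf a\in O$, every worst-case distribution for $\max_ja_j$ is concentrated on $\{\omega_1(\mathbf a),\dots,\omega_d(\mathbf a)\}$.*

*Proof.* Take supporting affine functions of $g$ at the atoms of a maximizer in (4), and delete redundant ones. This gives an irredundant tuple satisfying (6). Let $d$ be the *largest* length of such a tuple. The irredundant $d$-tuples satisfying (6) form a nonempty open set. Let $O$ be its intersection with $U_d$.

Fix $\mathbf a\in O$ and $j$. Choose $\gamma>0$ so that both inequalities in (6) have slack greater than $\gamma$ and, if $d>1$, deleting any entry lowers $\Phi$ by more than $2\gamma$. Replace $a_j$ by a nonempty finite family $\mathcal A$ whose members are within $\gamma$ of $a_j$ on $\Xi$.

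The enlarged tuple has value at least $\Phi(\mathbf a)-\gamma$. A subtuple that omits all of $\mathcal A$, or omits some $a_i$ with $i\ne j$, has value less than $\Phi(\mathbf a)-\gamma$. Hence an irredundant subtuple of full value contains every $a_i$ with $i\ne j$ and at least one member of $\mathcal A$. It also satisfies (6). By maximality of $d$, it contains exactly one member of $\mathcal A$. This proves (5) for finite families, and continuity extends it to compact families.

Now let $\mu$ be a worst-case distribution for $\max_ia_i$, and put $E_j:=\{a_j\ge b_j\}$. For $e\in\mathbb R^l$, let $\chi(w):=e^\top(w-\omega_j(\mathbf a))$. By the definition of $\omega_j$, the derivative of $\Phi$ vanishes when $a_j$ is perturbed in the direction $\chi$. Applying (5) to $\{a_j\pm\epsilon\chi\}$ gives, as $\epsilon\downarrow0$,

$$\Phi(\mathbf a)+\epsilon\int_{E_j}|\chi|\,d\mu\le\mathcal W\big(b_j\vee(a_j+\epsilon|\chi|)\big)=\Phi(\mathbf a)+o(\epsilon).$$

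The integral is therefore zero for every $e$. Thus $\mu$ restricted to $E_j$ is concentrated at $\omega_j(\mathbf a)$. The sets $E_j$ cover $\Xi$. □

### B. A Moving Atom Destroys Representability

The next proof uses a Bellman step to subtract a univariate convex function from the conjugate of a cost. The link between maximization and conjugates of differences is classical [14].

**Lemma 3.** *Let Assumption 1 hold. Suppose that $\mathbf a\in U_d$ is saturated and that some $\omega_j$ has a nonzero derivative at $\mathbf a$. Then there is an SDr problem with $T=1$, $n=l+16$, $r=0$ and $\mathbb U=\{0\}$ whose value function $v_0$ is not SDr.*

*Proof.* *Step 1: a curved level set.* Choose $e$ with $\nabla(e^\top\omega_j)(\mathbf a)\ne0$. Let $\chi$ be the vector whose $j$th block is $(e,-e^\top\omega_j(\mathbf a))$ and whose other blocks vanish. Differentiating $\nabla_{y_j}\Phi=\pi_j\omega_j$ gives

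$$\nabla^2\Phi(\mathbf a)\chi=\pi_j(\mathbf a)\,\nabla(e^\top\omega_j)(\mathbf a)\ne0.$$

The Hessian is positive semidefinite, so $\chi^\top\nabla^2\Phi(\mathbf a)\chi>0$.

Write $a_{s,c}(w):=a_j(w)+s\,e^\top w+c$ and $\theta:=\Phi(\mathbf a)$. Since $\pi_j>0$, the equation $\mathcal W(b_j\vee a_{s,-\psi(s)})=\theta$ defines an analytic semialgebraic function $\psi$ near zero, with $\psi(0)=0$. Implicit differentiation yields

$$\psi'(0)=e^\top\omega_j(\mathbf a),\qquad\psi''(0)=\frac{\chi^\top\nabla^2\Phi(\mathbf a)\chi}{\pi_j(\mathbf a)}>0.$$

For sufficiently small $\epsilon,\kappa>0$, we have $\psi''\ge2\kappa$ on $[-\epsilon,\epsilon]$, and

$$\mathcal W\Big(b_j\vee\max_{|s|\le\epsilon}a_{s,-\psi(s)}\Big)=\theta,\tag{7}$$

$$\mathcal W(b_j\vee a_{s,c})>\theta\quad\text{if }|s|\le\epsilon\text{ and }c>-\psi(s).\tag{8}$$

Equation (7) follows from (5). Inequality (8) follows from monotonicity in $c$ and positivity of $\pi_j$ near $\mathbf a$.

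*Step 2: a chain of conjugates.* Let $B:=[-\epsilon,\epsilon]^{15}$ and $R:=Q_1^2+\dots+Q_{12}^2$. For $\delta>0$, define on $B$

$$h_i(z):=\delta R(z)+\sum_{i'>i}\psi(z_{i'}),\qquad i=0,\dots,15.$$

Powers of linear forms span the polynomials, so $R(z)=\sum_\nu R_\nu(\ell_\nu^\top z)$ for finitely many univariate polynomials $R_\nu$. Choose $K$ so that each $R_\nu(s)+Ks^2$ is convex on the interval $\ell_\nu^\top B$. Then

$$\begin{aligned}h_0(z)={}&\sum_i\big[\psi(z_i)-\kappa z_i^2\big]+\delta\sum_\nu\big[R_\nu(\ell_\nu^\top z)+K(\ell_\nu^\top z)^2\big]\\&+\Big[\kappa|z|^2-\delta K\sum_\nu(\ell_\nu^\top z)^2\Big].\end{aligned}$$

Fix $\delta$ so small that the last bracket is a convex quadratic. By (F1) and (F2), $h_0$ and $h_0^*$ are SDr.

In contrast, $\partial h_{15}^*(0)=\operatorname{conv}(\arg\min_BR)=\operatorname{conv}(V\cap B)$, so $h_{15}^*$ is not SDr by Lemma 1. Fix an index $i$ such that $h_{i-1}^*$ is SDr and $h_i^*$ is not.

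*Step 3: one Bellman step.* Take the state $(y,\tau,w')\in\mathbb R^{15}\times\mathbb R\times\mathbb R^l$ and the dynamics $(y,\tau,w')\mapsto(y,\tau,w)$. With $\mathbf e_i$ the $i$th unit vector, set

$$q(y,\tau,w):=\big(\min_\Xi a_j\big)\vee b_j(w)\vee\Big(a_j(w)+h_{i-1}^*\big(y+(e^\top w)\mathbf e_i\big)-\tau\Big).$$

This cost is real-valued, bounded below and SDr. Its last term equals $\max_{z\in B}a_{z_i,c(z)}(w)$, where $c(z):=z^\top y-h_{i-1}(z)-\tau$.

If $c(z)\le-\psi(z_i)$ for all $z\in B$, then $q(y,\tau,\cdot)$ is dominated on $\Xi$ by the function in (7), so $v_0\le\theta$. Otherwise, (8) gives $v_0>\theta$. Consequently,

$$v_0(y,\tau,0)\le\theta\iff h_i^*(y)\le\tau.$$

The epigraph of $h_i^*$ is thus an affine section of the epigraph of $v_0$, and $v_0$ is not SDr. □

### C. The Classification

**Theorem 1.** *Let Assumption 1 hold.*

- (i) *If $\mathbb D$ has no finite scenario set, then some SDr problem with $T=1$, $n=l+16$, $r=0$ and $\mathbb U=\{0\}$ has a value function that is not SDr.*
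- (ii) *If $\mathbb D$ has a finite scenario set, and $\phi$ is continuous or takes finitely many values, then $\mathbb D$ preserves representability.*

*In particular, a set of the form (2) preserves representability if and only if it has a finite scenario set.*

*Proof.* (i) For all $1\le j\le d\le k$, collect the values of $\omega_j$ on those connected components of $U_d$ on which it is constant. By (F4), these values form a finite set $\mathcal S$.

Suppose that no counterexample of the stated form exists. Given a convex $g$ and $\eta>0$, take $O$ from Lemma 2. By Lemma 3, every $\omega_j$ has zero derivative on $O$. By analyticity, it is constant on each component of $U_d$ that meets $O$.

For $\mathbf a\in O$, a worst-case distribution $\mu$ for $\max_ja_j$ is therefore concentrated on $\mathcal S$. By (6), $\int g\,d\mu>\mathcal W(g)-2\eta$. The set $\{\mu\in\overline{\mathbb D}\mid\mu(\mathcal S)=1\}$ is compact. Letting $\eta\to0$ shows that $\mathcal S$ is a finite scenario set.

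(ii) Let $\mathcal S$ be a finite scenario set. We claim that $\Theta:=\{\mu\in\overline{\mathbb D}\mid\mu(\mathcal S)=1\}$ is a polytope. If $\phi$ is continuous, then $\overline{\mathbb D}=\mathbb D$ and the claim is immediate.

Otherwise, let $\phi$ take the value $\phi^j$ on the nonempty set $A_j$, for finitely many $j$. Then $\overline{\mathbb D}$ consists of the probability measures $\sum_j\mu_j$, where $\mu_j\ge0$ is concentrated on the closure of $A_j$ and $\sum_j\mu_j(\Xi)\phi^j\in P$. Indeed, this set is weakly compact and contains $\mathbb D$, and each $\mu_j$ is a weak limit of measures on $A_j$ with the same mass. Hence $\Theta$ is a linear image of a polytope.

If $v_{t+1}$ is real-valued and SDr, then so is

$$J_t(x,u)=r(x,u)+\max_{\mu\text{ a vertex of }\Theta}\ \sum_{w\in\mathcal S}\mu(\{w\})\,v_{t+1}(f(x,u,w)).$$

The minimum over $\mathbb U$ is attained, so the epigraph of $v_t$ is a projection of an SDr set. Backward induction finishes the proof. □

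For $l=1$, the infima and suprema of the sets $A_j$ form a finite scenario set for (2). The inventory problem in [2] therefore has an exact finite formulation.

Moment constraints can destroy this property even for $l=1$. Take $\Xi=[-2,2]$, mean zero and variance one. For $|s|\le3/4$, the Cauchy–Schwarz inequality shows that the only worst-case distribution for $|w-s|$ is Scarf's two-point law [15], with atoms $s\pm\sqrt{1+s^2}$. No finite scenario set exists, so Theorem 1(i) applies.

## IV. Nested Confidence Sets

### A. The Worst-Case Expectation

We now consider (2) under the nesting condition, in the strict form used in [1].

**Assumption 2.** *The sets $\mathcal C^i$ are nonempty, compact and convex, with $\mathcal C^N=\Xi$ and $\underline p^N=\overline p^N=1$. For $i\ne j$, either $\mathcal C^i$ and $\mathcal C^j$ are disjoint, or one lies in the interior of the other.*

The cells $A_i:=\mathcal C^i\setminus\bigcup\{\mathcal C^j\mid\mathcal C^j\subsetneq\mathcal C^i\}$ partition $\Xi$, and $A_i$ contains every extreme point of $\mathcal C^i$. As in [1], it follows for convex $g$ that

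$$\mathcal W(g)=\max_{p\in\Lambda}\sum_{i=1}^Np_i\max_{\mathcal C^i}g,\qquad\Lambda:=\Big\{p\ge0\ \Big|\ \underline p^i\le\sum_{j:\,\mathcal C^j\subseteq\mathcal C^i}p_j\le\overline p^i\ \ \forall i\Big\}.\tag{9}$$

**Remark 1.** Dualizing the linear program in (9) gives an exact semi-infinite program whose $i$th constraint ranges over $w\in\mathcal C^i$. Theorem 2 of [2] also dualizes the condition $w\in\mathcal C^i$. That step concerns a convex maximization and can leave a gap.

For example, take $T=1$, $f=w$, $r=0$, $q(x)=x^2$, $\mathcal C^1=[-1,1]$, $\mathcal C^2=[-2,2]$ and $\underline p^1=\overline p^1=1/2$. Formula (9) gives $5/2$. Averaging each constraint of that theorem over $w=\pm2$ bounds its value below by $4$. Our results concern (3) itself and do not use this second dualization.

### B. A Test Based on the Mean

Let $M:=\{\int w\,d\mu\mid\mu\in\overline{\mathbb D}\}$. This compact convex set records the worst-case expectations of linear costs.

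**Theorem 2.** *Let $\mathbb D$ have the form (2), and let Assumptions 1 and 2 hold. Then $\mathbb D$ preserves representability if and only if $M$ is a polytope.*

*Proof.* If a finite scenario set exists, then $M$ has the same support function as the set of means of the polytope $\Theta$ above. Thus $M$ is a polytope. By Theorem 1, it remains to construct a finite scenario set when $M$ is a polytope.

*Step 1: a greedy formula.* Put $\beta(I):=\max_{p\in\Lambda}\sum_{i\in I}p_i$. We recall a standard polymatroid argument [16].

The constraints of $\Lambda$ bound sums over index sets that are pairwise nested or disjoint, and they fix the total sum. The direction space of a face therefore consists of the vectors that sum to zero on each block of some partition of the indices. In particular, every edge is parallel to some $\mathbf e_i-\mathbf e_j$.

It follows that a vertex optimal for an objective with distinct entries remains optimal for all objectives weakly ordered in the same way. These include the indicators of the initial segments of that order. Hence

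$$\max_{p\in\Lambda}p^\top m=\int_0^\infty\beta(\{i\mid m_i>\tau\})\,d\tau\qquad(m\ge0).\tag{10}$$

The function $\beta$ is monotone. Taking $m=\mathbf 1_I+\mathbf 1_{I'}$ shows that $\beta(I\cup I')+\beta(I\cap I')\le\beta(I)+\beta(I')$. Applying this inequality to $I$ and $\tilde I\cup I'$ gives

$$\tilde I\subseteq I,\quad\beta(\tilde I)=\beta(I)\quad\Longrightarrow\quad\beta(\tilde I\cup I')=\beta(I\cup I')\ \ \text{for all }I'.\tag{11}$$

*Step 2: scenarios for linear costs.* For each vertex of $M$, choose a linear function that exposes it. For every $i$, choose an extreme point of $\mathcal C^i$ that maximizes this function. Let $\mathcal S_i\subset A_i$ be the finite set of points selected from $\mathcal C^i$, and put

$$\widetilde{\mathcal W}(g):=\max_{p\in\Lambda}\sum_ip_i\max_{\mathcal S_i}g.$$

This is the largest expectation of $g$ over members of $\mathbb D$ concentrated on $\bigcup_i\mathcal S_i$. By (9), every vertex of $M$ is the mean of such a distribution. Thus $\widetilde{\mathcal W}=\mathcal W$ on affine functions.

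*Step 3: extension to convex costs.* For $H\subseteq\mathbb R^l$, define

$$I(H):=\{i\mid\mathcal C^i\cap H\ne\emptyset\},\qquad\tilde I(H):=\{i\mid\mathcal S_i\cap H\ne\emptyset\}\subseteq I(H).$$

For an affine function $a$ that is positive on $\Xi$, apply (10) to $\mathcal W(a)$ and $\widetilde{\mathcal W}(a)$. The two integrands are ordered, right-continuous and have equal integrals, so they coincide. Therefore $\beta(I(H))=\beta(\tilde I(H))$ for every open half-space $H$.

By (11), the same equality holds for finite unions of open half-spaces. Formula (10) then gives $\widetilde{\mathcal W}(g)=\mathcal W(g)$ whenever $g$ is a finite maximum of affine functions, after adding a constant to make $g$ positive on $\Xi$. Uniform approximation on $\Xi$ extends the equality to every convex $g$. □

For a chain $\mathcal C^1\subset\dots\subset\mathcal C^N$ with $0=:\underline p^0<\underline p^1<\dots<\underline p^N=1$, the maximum in (9) is attained at

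$$p_i=\underline p^i-\underline p^{i-1}.\tag{12}$$

Then $M=\sum_ip_i\mathcal C^i$. Minkowski summands of polytopes are polytopes, so such a chain preserves representability exactly when *every* confidence set is a polytope.

**Example 2** (The Test Fails Without Nesting)**.** Let $\Xi=[-3,3]^2$, and assign probability exactly $1/2$ to each of the sets

$$[-2,2]\times[1,2],\qquad[-2,2]\times[-2,-1],\qquad[-2,-1]\times[-2,2],$$

$$\{w\in[1,2]\times[-2,2]\mid w_1^2+(w_2+1)^2\le12\}.$$

All mass lies in four unit squares, of which the northeast one has its outer corner cut off by a circular arc. The feasible mass vectors are the mixtures of an equal northwest–southeast split and an equal northeast–southwest split. The means of the first split fill $[-\frac12,\frac12]^2$, and those of the second lie in this square. Thus $M$ is a polytope.

Now let $\omega$ be an interior point of the arc, with outward normal $e$. For small $\epsilon>0$, the cost $0\vee(e^\top(w-\omega)+\epsilon)$ vanishes on the other three squares. Every worst-case distribution for it puts mass $1/2$ at $\omega$. There is no finite scenario set, so representability is not preserved.

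## V. Application to Linear-Quadratic Control

The cost in Lemma 3 is tailored to the ambiguity set and need not be quadratic. We now restrict attention to *linear-quadratic* (LQ) problems: $f$ is affine, $r$ and $q$ are convex quadratics bounded below, and $\mathbb U$ is a box.

### A. Two Stages with Concentric Balls

Let $\mathcal C^i=\{w\mid|w|\le\rho_i\}$, with

$$0<\rho_1<\dots<\rho_N,\qquad0<\underline p^1<\dots<\underline p^N=1,\qquad\underline p^i\le\overline p^i\le1.\tag{13}$$

For convex $g$, we have $\mathcal W(g)=\sum_ip_i\max_{|w|\le\rho_i}g(w)$, with the positive weights (12). By the S-lemma, the maximum of a jointly convex quadratic over a ball is SDr in the remaining variables [5]. Hence $J_0$ and $v_0$ are SDr in every LQ problem with $T=1$. The next theorem shows that this horizon is the largest possible in general.

**Theorem 3.** *Fix any ambiguity set (13) with $N\ge12$ and $l\ge204$. There are LQ data $f,r,q$ with the following properties for $T=2$ and $\mathbb U=[-\bar u,\bar u]^{17}$.*

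- (i) *If $\bar u=0$, the value function $v_0$ is not SDr.*
- (ii) *If $\bar u>0$, the Bellman objective $u\mapsto J_0(0,u)$ on $\mathbb U$ is not SDr.*

*Proof.* *Step 1: twelve radii give twelve concave directions.* Divide the first 204 coordinates of $w$ into blocks $w^1,\dots,w^{12}\in\mathbb R^{17}$. Let $y_1,\dots,y_{12}\in\mathbb R^{17}$ be nonzero, and put $s_j:=|y_j|^2$. The equation

$$\sum_{j=1}^{12}\frac{j\,s_j}{(\lambda-j)^2}=\rho_i^2$$

has a unique root $\lambda_i=\lambda_i(s)>12$. The roots are analytic in $s$ and distinct for distinct $i$.

The point with blocks $w^j=\sqrt j\,y_j/(\lambda_i-j)$ and remaining coordinates zero has norm $\rho_i$. It maximizes the concave function $\sum_j|y_j+\sqrt j\,w^j|^2-\lambda_i|w|^2$. Hence

$$\mathcal W\Big(\sum_j|y_j+\sqrt j\,w^j|^2\Big)=\Gamma(s):=\sum_{i=1}^Np_i\Big(\lambda_i\rho_i^2+\sum_j\frac{\lambda_is_j}{\lambda_i-j}\Big).$$

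Implicit differentiation gives $\partial\Gamma/\partial s_j=\sum_ip_i\lambda_i/(\lambda_i-j)$ and

$$\nabla^2\Gamma=-\sum_{i=1}^N\frac{p_i}{\gamma_i}\,g_ig_i^\top,\qquad(g_i)_j:=\frac j{(\lambda_i-j)^2},\qquad\gamma_i:=\sum_j\frac{2j\,s_j}{(\lambda_i-j)^3}>0.$$

For the $12\times12$ Cauchy matrix $C=[(\lambda_i-j)^{-1}]$, Borchardt's identity [17] states that $\det[(\lambda_i-j)^{-2}]=\det C\cdot\operatorname{per}C$. The Cauchy determinant is nonzero, and the permanent is positive. Thus $g_1,\dots,g_{12}$ are independent, and $\Gamma$ is strictly concave on the positive orthant.

*Step 2: the system.* For $\xi\in\mathbb R^{16}$, evaluate $Q_j$ on the first 15 coordinates and put

$$s_j(\xi):=Q_j(\xi)+2(1+|\xi|^2).$$

The homogenization of $s_j$ is positive definite. Hence $s_j(\xi)=|L_j(\xi)|^2>0$ for an affine map $L_j:\mathbb R^{16}\to\mathbb R^{17}$.

Choose $c\in(\rho_{N-1},\rho_N)$ and let $\sigma:=(\rho_N^2-c^2)^{1/2}$. Let $\ell$ be the affine function tangent to $\Gamma$ at the point whose entries all equal $2(1+\sigma^2)$. Then

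$$G(\xi):=\ell(s(\xi))-\Gamma(s(\xi))$$

is analytic and nonnegative. On the sphere $|\xi|=\sigma$, it vanishes exactly where all $Q_j$ vanish.

The state consists of $z=(\xi,\zeta)\in\mathbb R^{16}\times\mathbb R$ and $y_1,\dots,y_{12}\in\mathbb R^{17}$. The dynamics and costs are

$$z^+=z+u+w^1,\qquad y_j^+=L_j(\xi)+\sqrt j\,w^j,$$

$$q=\delta\sum_j|y_j|^2,\qquad r=r_0(z)+|u|^2,\qquad r_0(z):=2|\xi|^2+(\zeta+c)^2-\delta\,\ell(s(\xi)).$$

For small $\delta>0$, the quadratic $r_0$ has a positive definite Hessian, so these are LQ data. At stage 1, the optimal control is zero, and

$$v_1(z)=r_0(z)+\delta\,\Gamma(s(\xi))=2|\xi|^2+(\zeta+c)^2-\delta G(\xi).$$

This function is strictly convex, because $\Gamma(s(\xi))$ is a worst-case expectation of convex functions of $\xi$. At stage 0,

$$J_0(x,u)=r_0(z)+|u|^2+H(z+u),\qquad H(z):=\sum_{i=1}^Np_i\max_{|z'|\le\rho_i}v_1(z+z').$$

*Step 3: the subdifferential of $H$.* At $z=0$, the maximizers in the $i$th term lie on the sphere of radius $\rho_i$. On that sphere,

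$$v_1(\xi,\zeta)=2\rho_i^2+2c^2-(\zeta-c)^2-\delta G(\xi).$$

Let $i<N$, so that $\rho_i<c$. For $\delta=0$, the unique maximizer is $(0,\rho_i)$. In the local coordinate $\xi$, the Hessian there is $-2(c-\rho_i)I/\rho_i\prec0$. The maximizer therefore remains unique for all small $\delta$. Fix $\delta>0$ small enough for every $i<N$.

For $i=N$, the maximizers are the points $(\xi,c)$ with $\xi$ in the nonempty set

$$Y:=\{\xi\mid|\xi|=\sigma,\ Q_1(\xi)=\dots=Q_{12}(\xi)=0\}.$$

At these points, $G$ attains its minimum, so $\nabla v_1=4(\xi,c)$. By Danskin's theorem, $\partial H(0)$ is a translate of $4p_N\operatorname{conv}(Y\times\{c\})$.

The projection of $Y$ onto its first 15 coordinates is the intersection of $V$ with the ball of radius $\sigma$. By Lemma 1, $\partial H(0)$ is not SDr. The subdifferentials at zero of $r_0+H$ and $|\cdot|^2+H$ are translates of this set, so (F1) proves both claims. □

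Part (ii) concerns a single state. It applies even if a separate semidefinite representation of the objective may be designed at each point of a state grid.

### B. A Planar Disturbance

Confidence sets in dimension one always preserve representability. With a longer horizon, LQ problems fail already in dimension two. The construction follows the idea of encoding algebraic equations by planar linkages [18].

**Theorem 4.** *Let $\mathbb D$ consist of all distributions on the closed unit disk. There is an LQ problem with $T=144$, $r=0$ and $\mathbb U=\{0\}$ whose value function $v_0$ is not SDr.*

*Proof.* We encode multiplication by affine equations among planar unit vectors.

A *reciprocal unit* consists of two unit vectors $(s,h)$ and $(s',h')$ with $h=2h'$. The quantities $\alpha:=\frac23(2s'-s)$ and $\beta:=\frac12(2s'+s)$ satisfy $\alpha\beta=1$. Every $\alpha$ near 1 is realized, by taking

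$$s=\frac1\alpha-\frac{3\alpha}4,\qquad s'=\frac1{2\alpha}+\frac{3\alpha}8,\qquad h=\sqrt{1-s^2}.$$

A *squaring unit* consists of three reciprocal units with $\alpha_1+\alpha_2=2$ and $\alpha_3=(\beta_1+\beta_2)/2$. Its output $1-\beta_3$ is the square of its input $\alpha_1-1$.

A *product unit* consists of two squaring units with inputs $z_+$ and $z_-$. The difference of their outputs is the product of $z_++z_-$ and $z_+-z_-$. It uses twelve unit vectors and realizes every sufficiently small pair of factors. The factors and their product are affine functions of these vectors.

Use one product unit for each $Q_j$, and equate all factors and products that stand for the same coordinate of $\mathbb R^{15}$. The affine equations define an affine subspace $L\subset(\mathbb R^2)^{144}$. Let $Y$ be the set of points of $L$ whose blocks are unit vectors. Every coordinate of $\mathbb R^{15}$ occurs in some $Q_j$, so an affine image of $Y$ satisfies the hypotheses of Lemma 1. Hence $\operatorname{conv}Y$ is not SDr.

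Take the state $x=(x^1,\dots,x^T)\in(\mathbb R^2)^T$ and

$$f(x,u,w):=(x^2,\dots,x^T,x^1+w),\qquad q(x):=|x|^2-\tfrac12\operatorname{dist}(x,L)^2.$$

The quadratic $q$ has a positive definite Hessian, and

$$v_0(x)=\max_{|w_0|,\dots,|w_{T-1}|\le1}q\big(x+(w_0,\dots,w_{T-1})\big).$$

At $x=0$, the maximum equals $T$ and is attained exactly on $Y$. Danskin's theorem gives $\partial v_0(0)=2\operatorname{conv}Y$, and (F1) completes the proof. □

## VI. Conclusion and Future Work

For semialgebraic confidence sets with compact support, the Bellman recursion preserves semidefinite representability precisely when the ambiguity set reduces to finitely many scenarios. For strictly nested convex sets, this can be read from the set of means. Quadratic costs do not remove the obstruction: with concentric balls, it can appear as soon as a second stage is added.

The constants 12, 204 and 144 have not been optimized. It remains open how few concentric balls suffice for a two-stage LQ counterexample. It would also be useful to classify the ambiguity sets for which all LQ value functions are representable, and to find the size of approximate representations when exact ones do not exist.
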